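# A study of the Wasserstein radius under incomplete data: one measurement per sample cannot overfit, but two can

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study considers Ketkov's three-level distributionally robust model, in which each of $K$ training samples is only known to lie in a polytope. We ask how the Wasserstein radius needed for an out-of-sample guarantee depends on what is observed about each sample. First, we prove that under bandit feedback, i.e., one linear measurement per sample, a normalized radius of order $K^{-1/2}$ protects all decisions simultaneously. The bound does not depend on the dimension $n$, the feasible set, the support or the distribution, and the measurements may be chosen adaptively. Its leading term is the Hoeffding radius of a single fixed decision. Secondly, two exact measurements per sample may already require order $\sqrt{n/K}$, as complete data do. Finally, for $r$ measurements recorded with tolerance $\tau$, the role of the dimension is played by $\min\{n,\tau^{-(r-1)/2}\}$. The main tool is a new dimension-free inequality: hyperplanes drawn through random points meet every convex set with a frequency that is not much below the probability of that set.

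*Keywords:* Distributionally robust optimization; Wasserstein metric; Incomplete data; Bandit feedback; Finite-sample guarantees

## 1. Introduction

In data-driven distributionally robust optimization (DRO), a decision is evaluated under the worst distribution in a ball around the empirical one. If the ball is large enough, the optimal value bounds the true expected loss of the selected decision with high probability. Otherwise the optimizer may exploit sampling noise and report a value that is too low. In that case we say that the model *overfits*.

Ketkov [12] extends this approach to incomplete data. The $k$-th sample of a cost vector $\mathbf c\in\mathbb R^n$ is only known to belong to a polytope $\mathcal S_k$. An adversary first picks a point in each $\mathcal S_k$, and then picks a distribution in a Wasserstein ball around these points. The leading example is *bandit feedback*. There, only the total cost of a past decision is recorded, so $\mathcal S_k$ is a hyperplane section of the support.

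The radius in [12] is justified by comparison with the unobserved complete data set. This comparison gives no credit for the protection that the first maximization already provides. We therefore ask:

*How large must the Wasserstein radius be, as a function of what is observed about each sample?*

The answer has a sharp threshold between one and two measurements.

### 1.1. Related literature

**Radii for complete data.** Mohajerin Esfahani and Kuhn [15] require the ball to contain the true distribution, which leads to a radius of order $K^{-1/n}$ for $n\ge3$. Gao [10], Azizian et al. [4] and Le and Malick [13] obtain order $K^{-1/2}$, in some cases up to logarithmic factors or residual terms. Their general bounds involve the complexity of the loss class, such as its covering numbers or Dudley's entropy integral. Theorem 3 below implies that, for general polyhedral supports, no argument through complete data can avoid a factor $\sqrt n$.

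**DRO with incomplete data.** For the unit box, [12] applies Hoeffding's inequality to a *fixed* decision. For general polyhedral supports, it refers to [10] and leaves the choice of radius for future work. Other models of imperfect data cover noise and corruption [6], data missing at random on a finite support [17], and projection observations treated through confidence sets for latent moments [1]. We are not aware of an earlier guarantee for the model of [12] that improves on the complete-data one.

**Random sets and stabbing of convex sets.** The law of large numbers for random sets [2] concerns identically distributed sets in a fixed dimension. Bukh and Nivasch [8] construct one-sided approximations for convex sets by points, whose number depends on the dimension. Har-Peled and Jones [11] construct families of flats that meet every convex body of large volume in a cube. In our setting the flats cannot be designed, since their directions are dictated by past decisions. For *parallel* hyperplanes, a dimension-free bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality [9]. The difficulty lies in arbitrary directions.

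### 1.2. Our approach and contributions

**Approach.** We reduce the guarantee to a lower bound on the number of sets $\mathcal S_k$ that meet a convex set $E$, uniformly in $E$. Counting intersection patterns does not help, because $K\le n$ hyperplanes can realize all $2^K$ of them. Instead, we represent $E$ by an auxiliary Poisson sample drawn from it. Along any single direction, the hull of this sample is determined by two points. Jensen's inequality then lets us examine one direction at a time.

Several ingredients are borrowed. Lemma 2(i) is a Poisson version of the sample compression count of Littlestone and Warmuth [14], and related calculations for Poisson convex hulls appear in [5]. Combining a change of measure with chaining, as in Theorem 2, is in the spirit of [3].

**Contributions.** Let $1-\eta$ be the confidence level and $L:=\ln(1/\eta)$. Let $R$ be the scale defined in (2) below, which is at most the diameter of the support. We show that the smallest radius valid for all instances has order $R\delta_*$, up to factors depending only on the number $r$ of measurements, where

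$$
\delta_*:=\min\Big\{1,\sqrt{\frac{d_*+L}{K}}\Big\} \tag{1}
$$

and $d_*$ is given by the following table.

| Observation per sample | $d_*$ |
|---|---|
| one linear measurement | $1$ |
| $r\ge2$ measurements with tolerance $\tau>0$ | $\min\{n,\tau^{-(r-1)/2}\}$ |
| $r\ge 2$ exact measurements | $n$ |

More precisely:

- For prespecified measurements, we give a bound that is fully explicit under bandit feedback (Theorem 1).
- For adaptive bandit feedback, the radius $R\big(\sqrt{L/2}+C(1+L)^{1/4}\big)/\sqrt K$ suffices (Theorem 2). Its leading term is optimal even for a single decision.
- The upper bounds hold for the expected loss and for all quantiles of the loss. For exact measurements, the matching lower bound holds for the expected loss. For $\tau>0$ it holds for quantiles, and also for the expected loss when $K$ is below a constant multiple of $d_*$ (Theorem 3).

Section 2 states the model. Sections 3 and 4 prove the upper and the lower bounds, respectively.

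**Notation.** Vectors and matrices are bold, and $\mathcal K:=\{1,\dots,K\}$. The letter $C$ denotes absolute constants that may change between occurrences. Constants with subscript $r$ depend only on $r$. A statement holds "with probability at least $1-\eta$" if it holds on a measurable event of at least that probability.

## 2. Problem formulation

We make the following assumptions.

- **A1.** The support $\mathcal S_0\subset\mathbb R^n$ is a nonempty polytope. The feasible set $X$ is nonempty and otherwise arbitrary, e.g., mixed-integer. The loss $\ell(\mathbf x,\mathbf c)$ is affine in $\mathbf c$.

- **A2.** There is a filtration $(\mathcal F_k)$ such that the sample $\mathbf c^{(k)}$ is $\mathcal F_k$-measurable, is independent of $\mathcal F_{k-1}$, and has distribution $\mathbb Q^*$ on $\mathcal S_0$. The measurement matrix $\mathbf A^{(k)}\in\mathbb R^{r\times n}$ is $\mathcal F_{k-1}$-measurable. It is scaled so that $\|\mathbf A^{(k)}(\mathbf c-\mathbf c')\|_\infty\le1$ for all $\mathbf c,\mathbf c'\in\mathcal S_0$.

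- **A3.** For a fixed $\tau\in[0,1]$, the data polytopes satisfy
$$
\big\{\mathbf c\in\mathcal S_0:\ \|\mathbf A^{(k)}(\mathbf c-\mathbf c^{(k)})\|_\infty\le\tau\big\}\subseteq\mathcal S_k\subseteq\mathcal S_0\qquad\forall k\in\mathcal K .
$$

Bandit feedback is the case $r=1$, $\tau=0$, with $\mathbf A^{(k)}$ proportional to the decision $\mathbf x^{(k)\top}$ implemented in round $k$. Assumption A2 allows these decisions to come from any online learning algorithm. Coordinate measurements give semi-bandit feedback when $\tau=0$, and interval uncertainty when $\tau>0$. If the measurements have arbitrary errors of size at most $\tau$, then intervals of half-width $2\tau$ around the reported values satisfy A3.

Fix a radius $\varepsilon\ge0$. A distribution $\mathbb Q$ on $\mathcal S_0$ is *admissible* if there are points $\hat{\mathbf c}^{(k)}\in\mathcal S_k$, $k\in\mathcal K$, whose empirical distribution is within distance $\varepsilon$ of $\mathbb Q$. The distance is the type-1 Wasserstein distance with respect to the $l_1$-norm. The three-level problem of [12] is

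$$
\min_{\mathbf x\in X}z(\mathbf x),\qquad z(\mathbf x):=\max_{\mathbb Q\text{ admissible}}\mathbb E_{\mathbb Q}\{\ell(\mathbf x,\mathbf c)\}. \tag{F}
$$

**Definition 1.** The *expected loss guarantee* **(G)** holds if $\mathbb E_{\mathbb Q^*}\{\ell(\mathbf x,\mathbf c)\}\le z(\mathbf x)$ for all $\mathbf x\in X$. The *dominance guarantee* **(D)** holds if, for every $\mathbf x\in X$, some admissible $\mathbb Q$ satisfies

$$
\mathbb Q\{\ell(\mathbf x,\mathbf c)\ge t\}\ge\mathbb Q^*\{\ell(\mathbf x,\mathbf c)\ge t\}\qquad\forall t\in\mathbb R .
$$

Guarantee (G) covers, in particular, every optimal solution of (F). Guarantee (D) implies (G). It also implies the analogous bound for quantiles, conditional value-at-risk and every other risk measure that respects first-order stochastic dominance.

We measure the radius in units of

$$
R:=\sup_{\mathbf x\in X}\ \max_{\mathbf c\in\mathcal S_0}\ \min\Big\{\|\mathbf c-\mathbf c'\|_1:\ \mathbf c'\in\arg\max_{\mathcal S_0}\ell(\mathbf x,\cdot)\Big\}. \tag{2}
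$$

This is a worst-case analogue of the critical radius in [13]. If $\mathcal S_0=[0,1]^n$, $X\subseteq\{0,1\}^n$ and $\ell(\mathbf x,\mathbf c)=\mathbf c^\top\mathbf x$, then $R=\max_{\mathbf x\in X}\|\mathbf x\|_1$, which is the scale used in [12].

## 3. Solution approach

### 3.1. General case

For $E\subseteq\mathcal S_0$, define the hitting frequency and its largest deficit by

$$
\widehat T(E):=\frac1K\big|\{k\in\mathcal K:\mathcal S_k\cap E\ne\emptyset\}\big|,\qquad
\Delta:=\sup_{E}\big(\mathbb Q^*(E)-\widehat T(E)\big)\in[0,1].
$$

The supremum is taken over all closed convex sets $E\subseteq\mathcal S_0$.

**Lemma 1.** *If $\varepsilon\ge R\Delta$, then (D) holds.*

*Proof.* Fix $\mathbf x\in X$ and put $E_t:=\{\mathbf c\in\mathcal S_0:\ell(\mathbf x,\mathbf c)\ge t\}$. Let $\hat{\mathbf c}^{(k)}$ maximize $\ell(\mathbf x,\cdot)$ over $\mathcal S_k$. The empirical distribution $\widehat{\mathbb Q}$ of these points satisfies $\widehat{\mathbb Q}(E_t)=\widehat T(E_t)$.

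Take the mass $\Delta$ of $\widehat{\mathbb Q}$ with the lowest loss, splitting an atom if necessary. Move each part of it to a nearest maximizer of $\ell(\mathbf x,\cdot)$ over $\mathcal S_0$. This costs at most $R\Delta$, so the resulting distribution $\mathbb Q$ is admissible. Whenever $E_t\neq\emptyset$,

$$
\mathbb Q(E_t)=\min\{1,\widehat T(E_t)+\Delta\}\ge\mathbb Q^*(E_t).\qquad\square
$$

It remains to bound $\Delta$. A *configuration* $\Pi$ is a finite, possibly empty, sequence of points of $\mathcal S_0$. For a finite measure $\nu$ on $\mathcal S_0$, define the measure $\mu_\nu:=\sum_{l\ge0}\nu^{\otimes l}/l!$ on configurations. For every bounded measurable $g\ge0$,

$$
\int\prod_{\mathbf c\in\Pi}g(\mathbf c)\,\mu_\nu(\mathrm d\Pi)=\exp\Big(\int g\,\mathrm d\nu\Big). \tag{3}
$$

In particular, $\mu_\nu\{\Pi\subseteq E\}=e^{\nu(E)}$. The probability measure $e^{-\nu(\mathcal S_0)}\mu_\nu$ is the law of a Poisson sample with intensity $\nu$.

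For a matrix $\mathbf A$ scaled as in A2, define the *hull*

$$
H(\Pi):=\big\{\mathbf c\in\mathcal S_0:\ \|\mathbf A(\mathbf c-\mathbf c')\|_\infty\le\tau\ \text{ for some }\mathbf c'\in\operatorname{conv}\Pi\big\}.
$$

It is monotone in $\Pi$, and $H(\emptyset)=\emptyset$. Write $H_k$ for the hull associated with $\mathbf A^{(k)}$, and put $m_k(\Pi):=\mathbb Q^*(H_k(\Pi))$. By A3, for convex $E$,

$$
\Pi\subseteq E\ \text{ and }\ \mathbf c^{(k)}\in H_k(\Pi)\quad\Longrightarrow\quad\mathcal S_k\cap E\ne\emptyset. \tag{4}
$$

For $r\ge2$ we use Bronshtein's theorem [7]. It provides a constant $B_r>0$ and, for each $\tau\in(0,1]$, a family of at most $\exp(B_r\tau^{-(r-1)/2})$ compact sets. Every nonempty compact convex subset of $[0,1]^r$ is within Hausdorff distance $\tau/2$ of a member of this family. We set

$$
d:=1\quad\text{if }r=1,\qquad d:=(B_r+1)\,\tau^{-(r-1)/2}\quad\text{if }r\ge2\text{ and }\tau>0 .
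$$

Lemma 2 and Theorems 1 and 2 concern these two cases. In both, $d\ge1$.

**Lemma 2.** *Let $\nu(\mathcal S_0)\le\lambda$ and $I:=\int e^{-\nu(H(\Pi))}\mu_\nu(\mathrm d\Pi)$.*

*(i) If $r=1$, then $I\le1+\lambda+\lambda^2/2$.*

*(ii) If $r\ge2$ and $\tau>0$, then $I\le e^d$.*

*In both cases, $I\le4^ie^d$ whenever $\lambda\le2^id$ for an integer $i\ge0$.*

*Proof.* (i) Configurations with at most one point contribute at most $1+\lambda$. A configuration with $l\ge2$ points has two entries $\mathbf c,\mathbf c'$ at which the measurement is smallest and largest. Then $\Pi\subseteq H(\Pi)=H(\mathbf c,\mathbf c')$. Put $w:=\nu(H(\mathbf c,\mathbf c'))$. A union bound over the positions of these two entries bounds the remaining contribution by

$$
\sum_{l\ge2}\frac1{l!}\binom l2\iint e^{-w}w^{l-2}\,\nu(\mathrm d\mathbf c)\,\nu(\mathrm d\mathbf c')=\frac{\nu(\mathcal S_0)^2}{2}.
$$

(ii) The image $\mathbf A\mathcal S_0$ lies in a translate of $[0,1]^r$. For each member $W$ of the translated Bronshtein family, form the set $\{\mathbf c\in\mathcal S_0:\operatorname{dist}_\infty(\mathbf A\mathbf c,W)\le\tau/2\}$. Together with $\emptyset$, these sets form a family $\mathcal G$ with $|\mathcal G|\le e^d$.

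For every $\Pi$, some $G\in\mathcal G$ satisfies $\Pi\subseteq G\subseteq H(\Pi)$. Indeed, for nonempty $\Pi$ it suffices to take $W$ within distance $\tau/2$ of $\mathbf A\operatorname{conv}\Pi$. Hence

$$
I\le\sum_{G\in\mathcal G}e^{-\nu(G)}\mu_\nu\{\Pi\subseteq G\}=|\mathcal G|.
$$

The last claim follows from $1+2^i+4^i/2\le4^ie$. $\square$

### 3.2. The case of prespecified measurements

**Theorem 1.** *Let A1–A3 hold with deterministic matrices $\mathbf A^{(k)}$, and let $\delta>0$. Then $\Delta\le\delta$ with probability at least $1-\eta$, where*

$$
\eta=\begin{cases}(1+4K\delta+8K^2\delta^2)\,e^{-2K\delta^2}&\text{if }r=1,\\[2pt] e^{\,d-2K\delta^2}&\text{if }r\ge2\text{ and }\tau>0.\end{cases}
$$

*On this event, (D) and (G) hold for $\varepsilon\ge R\delta$.*

*Proof.* Put $\theta:=4\delta$ and $\nu:=\theta K\mathbb Q^*$, and define

$$
Y:=\int\exp\Big(-\theta\sum_{k}\mathbb 1\{\mathbf c^{(k)}\in H_k(\Pi)\}\Big)\mu_\nu(\mathrm d\Pi).
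$$

For a closed convex set $E$, restrict the integral to $\Pi\subseteq E$. By (4), this gives $Y\ge e^{-\theta K\widehat T(E)}e^{\nu(E)}$. Thus $Y\ge e^{\theta K\Delta}$.

On the other hand, independence, Hoeffding's lemma and Jensen's inequality give

$$
\mathbb E\,Y\le e^{K\theta^2/8}\int\exp\Big(-\frac1K\sum_k\nu(H_k(\Pi))\Big)\mathrm d\mu_\nu
\le e^{K\theta^2/8}\,\frac1K\sum_k\int e^{-\nu(H_k(\Pi))}\,\mathrm d\mu_\nu .
$$

Bound each integral by Lemma 2 with $\lambda=4K\delta$, and apply Markov's inequality to the event $\{Y>e^{\theta K\delta}\}$. Since $K\theta^2/8-\theta K\delta=-2K\delta^2$, the first claim follows. The second follows from Lemma 1. $\square$

For example, with $K=1000$ prespecified bandit observations, the radius $0.085R$ protects all decisions with probability above $0.95$, in any dimension.

### 3.3. The case of adaptive measurements

The feedback in the experiments of [12] is collected by an upper confidence bound algorithm, so each measurement depends on earlier outcomes. The preceding proof then fails, because the masses $m_k(\Pi)$ are correlated with the data. We replace Jensen's inequality over rounds by the following estimate. It requires only that each round, taken separately, has a small integral.

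**Lemma 3.** *Let $\mu$ be a finite measure on a space $\Omega$. Let $f_k:\Omega\times\mathcal S_0\to[0,1]$, $k\in\mathcal K$, be jointly measurable random functions determined by $\mathcal F_{k-1}$. Put*

$$
\bar f_k(\omega):=\int f_k(\omega,\mathbf c)\,\mathbb Q^*(\mathrm d\mathbf c),\qquad V:=\sum_k\bar f_k,\qquad M(\omega):=V(\omega)-\sum_kf_k(\omega,\mathbf c^{(k)}).
$$

*Suppose that $\int\bar f_k\,\mathrm d\mu\le b$ for all $k$, where $b$ is a constant. Fix $\theta>0$ and $\gamma\in(0,1)$. With probability at least $1-\gamma$, every probability measure $\rho\le\mu$ satisfies*

$$
\int M\,\mathrm d\rho\le\theta\int V\,\mathrm d\rho+\frac1\theta\ln\Big(2+\frac{2\theta^2Kb}{\gamma}\Big).
$$

*Proof.* For $\theta\ge1$ the claim follows from $M\le V$, so let $\theta<1$. The $k$-th increment of $M(\omega)$ lies in $[-1,1]$. Its conditional mean is zero and its conditional variance is at most $\bar f_k(\omega)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, successive conditioning gives $\mathbb E\,e^{\pm\theta M-\theta^2V}\le1$. Consequently,

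$$
\mathbb E\big[(\cosh(\theta M)-1)e^{-\theta^2V}\big]\le\mathbb E\big[1-e^{-\theta^2V}\big]\le\theta^2\,\mathbb EV .
$$

Hence the nonnegative variable $Y:=\int(\cosh(\theta M)-1)e^{-\theta^2V}\mathrm d\mu$ is at most $\theta^2Kb/\gamma$ with probability at least $1-\gamma$. For $\rho\le\mu$, Jensen's inequality yields

$$
\exp\Big(\int(\theta M-\theta^2V)\,\mathrm d\rho\Big)\le2\int\cosh(\theta M)\,e^{-\theta^2V}\mathrm d\rho\le2+2Y.\qquad\square
$$

**Theorem 2.** *Let A1–A3 hold, with $r=1$ or $\tau>0$, and let $\eta\in(0,1)$. With probability at least $1-\eta$,*

$$
\Delta\le\delta:=\sqrt{\frac{L}{2K}}+C\,\frac{\big(d(d+L)\big)^{1/4}}{\sqrt K}. \tag{5}
$$

*On this event, (D) and (G) hold for $\varepsilon\ge R\delta$.*

*Proof.* We approximate a convex set by Poisson samples of doubling intensity. In each round, we stop counting the growth of the hull once its mass reaches approximately that of the set. Put

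$$
\Lambda:=d+L,\qquad\lambda_i:=2^id,\qquad\mu_i:=\mu_{\lambda_i\mathbb Q^*},\qquad j:=\Big\lfloor\tfrac34\log_2(\Lambda/d)\Big\rfloor\ge0 .
$$

Steps 1 and 2 construct an event that does not depend on the convex set. Steps 3 and 4 prove (5) on this event.

*Step 1: the initial level.* Let

$$
M_0(\Pi):=\sum_k\big(m_k(\Pi)-\mathbb 1\{\mathbf c^{(k)}\in H_k(\Pi)\}\big).
$$

By the conditional Hoeffding lemma, $\mathbb E\int e^{tM_0}\mathrm d\mu_j\le e^{\lambda_j+Kt^2/8}$. Put $u:=\lambda_j+\ln2$ and $t:=\sqrt{8(L+u)/K}$. By Markov's and Jensen's inequalities, with probability at least $1-\eta/2$, every probability measure $\rho\le\mu_j$ satisfies

$$
\int M_0\,\mathrm d\rho\le\sqrt{K(L+u)/2}\le\sqrt{KL/2}+2\sqrt K\,(d\Lambda)^{1/4}. \tag{6}
$$

For the last inequality, note that $d\le u\le2d^{1/4}\Lambda^{3/4}$, so $\sqrt{L+u}-\sqrt L\le u/\sqrt\Lambda\le 2(d\Lambda)^{1/4}$.

*Step 2: the increments.* Let $\omega=(\Pi,\Pi')$ be a pair of configurations, with concatenation $\Pi\Pi'$. For $q\in(0,1]$, define

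$$
a_k^q(\omega):=\min\{q,m_k(\Pi\Pi')\}-\min\{q,m_k(\Pi)\},
$$

$$
f_k^q(\omega,\mathbf c):=\frac{a_k^q(\omega)}{m_k(\Pi\Pi')-m_k(\Pi)}\,\mathbb 1\{\mathbf c\in H_k(\Pi\Pi')\setminus H_k(\Pi)\},
$$

with $0/0:=0$. Then $0\le f_k^q\le1$, and the $\mathbb Q^*$-mean of $f_k^q(\omega,\cdot)$ is $a_k^q(\omega)$. Let $J_k(\omega)$ be the number of entries of $\Pi'$ outside $H_k(\Pi)$, and put $s_k(\omega):=\lfloor J_k(\omega)/d\rfloor+1$.

Fix integers $i\ge j$ and $s\ge1$, and a grid point $q\in\{2^{-i},2\cdot2^{-i},\dots,1\}$. We apply Lemma 3 to the functions $f_k^q\,\mathbb 1\{s_k=s\}$ and the measure

$$
\mu_{i,q}:=e^{2d-2\lambda_iq}\,\mu_i\otimes\mu_i .
$$

Denote the corresponding sums by $M^{q,s}$ and $V^{q,s}$.

To find $b$, observe that $a_k^q\,\mathbb 1\{s_k=s\}\le\mathbb 1\{m_k(\Pi)<q\}\,\mathbb 1\{J_k<sd\}$. For fixed $\Pi$ with $m_k(\Pi)<q$, identity (3) gives

$$
\mu_i\{\Pi':J_k<sd\}\le2^{isd}\int2^{-iJ_k}\mu_i(\mathrm d\Pi')\le2^{isd}e^{\lambda_im_k(\Pi)+2^{-i}\lambda_i}\le2^{isd}e^{\lambda_iq+d}.
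$$

Moreover, Lemma 2 gives

$$
\mu_i\{\Pi:m_k(\Pi)<q\}\le e^{\lambda_iq}\int e^{-\lambda_im_k(\Pi)}\mu_i(\mathrm d\Pi)\le e^{\lambda_iq}4^ie^d.
$$

Both bounds hold for every realization of $\mathbf A^{(k)}$. We may therefore take $b=4^i2^{isd}e^{4d}$.

Choose

$$
\theta_{i,s}:=2^{i/2}s^3\sqrt{\Lambda/K},\qquad\gamma_{i,s}:=\eta\,4^{-i-1}2^{-s}.
$$

The logarithm in Lemma 3 is then at most $C\Lambda(i+1)s$. There are $2^i$ grid points at level $i$, so the failure probabilities sum to at most $\eta/2$. Hence, with probability at least $1-\eta/2$, for all $i,s,q$ and all probability measures $\rho\le\mu_{i,q}$,

$$
\int M^{q,s}\mathrm d\rho\le\theta_{i,s}\int V^{q,s}\mathrm d\rho+C\sqrt{\Lambda K}\,\frac{i+1}{2^{i/2}s^2}. \tag{7}
$$

*Step 3: approximating a convex set.* Fix a realization of the data for which (6) and (7) hold. Fix a closed convex set $E$ with $p:=\mathbb Q^*(E)>0$, and put $q_i:=2^{-i}\lceil2^ip\rceil$.

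Draw independent Poisson samples $\Pi_j$ and $\Pi_i'$, $i\ge j$, with intensities $\lambda_j\mathbb Q^*|_E$ and $\lambda_i\mathbb Q^*|_E$, respectively. Set $\Pi_{i+1}:=\Pi_i\Pi_i'$, so that $\Pi_i$ is Poisson with intensity $\lambda_i\mathbb Q^*|_E$. We write $\mathbb E'$ for expectation over these auxiliary samples only.

The law of $\Pi_j$ is at most $\mu_j$. The law of $\omega_i:=(\Pi_i,\Pi_i')$ has density at most $e^{-2\lambda_ip}$ with respect to $\mu_i\otimes\mu_i$. Since $\lambda_ip\ge\lambda_iq_i-d$, this law is at most $\mu_{i,q_i}$. Thus (6) and (7) apply to these laws.

Fix $k$ and $i$, and put $U:=\lambda_i\mathbb Q^*(E\setminus H_k(\Pi_i))$. Given $\Pi_i$, the count $J:=J_k(\omega_i)$ is Poisson with mean $U$. Lemma 2 with $\nu=\lambda_i\mathbb Q^*|_E$ therefore gives

$$
\mathbb E'\,2^J=\mathbb E'e^U\le4^ie^d .
$$

So each of $U$ and $J\ln2$ exceeds $d+i\ln4+y$ with probability at most $e^{-y}$, for all $y\ge0$. As $d\ge1$, the fourth moments of $1+U/d$ and $1+J/d$ are at most $C(i+1)^4$. Furthermore,

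$$
a_k^{q_i}(\omega_i)\le\big(q_i-m_k(\Pi_i)\big)_+\le2^{-i}(1+U/d),\qquad s_k(\omega_i)\le1+J/d .
$$

By Hölder's inequality, we obtain

$$
\mathbb E'\big[a_k^{q_i}(\omega_i)\,s_k(\omega_i)^3\big]\le C\,2^{-i}(i+1)^4,\qquad
\lim_{i\to\infty}\mathbb E'\big(p-m_k(\Pi_i)\big)_+=0. \tag{8}
$$

*Step 4: summation.* Define

$$
F_k(\mathbf c):=\mathbb 1\{\mathbf c\in H_k(\Pi_j)\}+\sum_{i\ge j}f_k^{q_i}(\omega_i,\mathbf c).
$$

The summands lie in $[0,1]$ and have disjoint supports contained in $\bigcup_iH_k(\Pi_i)$. By (4),

$$
F_k(\mathbf c^{(k)})\le\mathbb 1\{\mathcal S_k\cap E\ne\emptyset\}.
$$

Next, $a_k^q$ is nondecreasing in $q$, and $q_i\ge p$. The sum with $q_i$ replaced by $p$ telescopes, so

$$
\int F_k\,\mathrm d\mathbb Q^*\ge m_k(\Pi_j)+\sum_{i\ge j}a_k^p(\omega_i)\ge\lim_{i\to\infty}\min\{p,m_k(\Pi_i)\}.
$$

By (8), the right-hand side has $\mathbb E'$-mean $p$. Subtracting the two estimates and summing over $k$ gives

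$$
K\big(p-\widehat T(E)\big)\le\mathbb E'M_0(\Pi_j)+\sum_{i\ge j}\sum_{s\ge1}\mathbb E'M^{q_i,s}(\omega_i). \tag{9}
$$

The series converges absolutely because $0\le F_k\le1$.

By the first part of (8),

$$
\sum_{s\ge1}\theta_{i,s}\,\mathbb E'V^{q_i,s}(\omega_i)
=2^{i/2}\sqrt{\Lambda/K}\,\sum_k\mathbb E'\big[a_k^{q_i}(\omega_i)\,s_k(\omega_i)^3\big]
\le C\sqrt{\Lambda K}\,\frac{(i+1)^4}{2^{i/2}} .
$$

Together with (7), this bounds the double sum in (9) by

$$
C\sqrt{\Lambda K}\sum_{i\ge j}\frac{(i+1)^4}{2^{i/2}}\le C\sqrt{\Lambda K}\,2^{-j/3}\le C\sqrt K\,(d\Lambda)^{1/4}.
$$

Adding (6) and taking the supremum over $E$ proves (5). The last claim follows from Lemma 1. $\square$

For bandit feedback, Theorem 2 has a purely geometric reading. Draw a hyperplane through each of $K$ independent samples, choosing its direction before that sample is seen. With high probability, every convex set of probability $p$ is met by at least $pK-O(\sqrt K)$ of these hyperplanes, in any dimension.

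Theorems 1 and 2 use only the continuity of the loss and the convexity of its upper level sets. Hence they extend to losses that are continuous and quasi-concave in $\mathbf c$. They also hold for any norm in the Wasserstein distance, provided that $R$ is measured in the same norm.

**Corollary 1.** *Under A1–A3, for every $r$ and $\tau$, any radius $\varepsilon\ge C_rR\delta_*$ ensures (D) and (G) with probability at least $1-\eta$.*

*Proof.* The radius $R$ always suffices, since $\Delta\le1$. If $r=1$ or $\tau>0$, the radius $CR\sqrt{(d+L)/K}$ suffices by Theorem 2.

It remains to show that $CR\sqrt{(n+L)/K}$ suffices, which is classical. With probability at least $1-\eta$, the true and empirical probabilities of all half-spaces differ by at most $C\sqrt{(n+L)/K}$ [18]. The proof of Lemma 1 uses only intersections of $\mathcal S_0$ with half-spaces. For these, $\widehat T$ is at least the empirical probability, because $\mathbf c^{(k)}\in\mathcal S_k$. $\square$

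We also obtain a dimension-free bound on the quality of the selected decision.

**Corollary 2.** *Let A1 and A2 hold, with $\ell(\mathbf x,\mathbf c)=\mathbf c^\top\mathbf x$ and bandit feedback $\mathcal S_k=\{\mathbf c\in\mathcal S_0:(\mathbf c-\mathbf c^{(k)})^\top\mathbf x^{(k)}=0\}$. Take $\varepsilon=R\delta$, with $\delta$ from (5) and $d=1$. Fix $\mathbf x^\circ\in X$, and let $K^\circ$ be the number of rounds with $\mathbf x^{(k)}\ne\mathbf x^\circ$. With probability at least $1-2\eta$, every optimal solution $\mathbf x^*$ of (F) satisfies*

$$
\mathbb E_{\mathbb Q^*}\{\mathbf c^\top\mathbf x^*\}\le z(\mathbf x^*)\le\mathbb E_{\mathbb Q^*}\{\mathbf c^\top\mathbf x^\circ\}+R\,\|\mathbf x^\circ\|_\infty\Big(\frac{K^\circ}{K}+2\delta\Big).
$$

*Proof.* The first inequality is (G). The function $\mathbf c\mapsto\mathbf c^\top\mathbf x^\circ$ is $\|\mathbf x^\circ\|_\infty$-Lipschitz, and its range on $\mathcal S_0$ has length at most $R\|\mathbf x^\circ\|_\infty$. It is constant on $\mathcal S_k$ whenever $\mathbf x^{(k)}=\mathbf x^\circ$. Hence

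$$
z(\mathbf x^*)\le z(\mathbf x^\circ)\le\frac1K\sum_k\mathbf c^{(k)\top}\mathbf x^\circ+R\|\mathbf x^\circ\|_\infty\Big(\frac{K^\circ}{K}+\delta\Big).
$$

Apply Hoeffding's inequality to the sample mean, using $\delta\ge\sqrt{L/(2K)}$. $\square$

In particular, if the data are collected by an algorithm that plays one fixed optimal decision in all but $O(\sqrt K)$ rounds, then (F) has excess loss $O(K^{-1/2})$.

## 4. Tightness of the bounds

### 4.1. Worst-case instances

We start with a standard estimate, whose proof is included for completeness.

**Lemma 4.** *Draw $K$ independent uniform indices from $\{1,\dots,N\}$, where $N$ is even. Let $\varphi$ be the smallest empirical frequency of a set of $N/2$ indices. There is an absolute constant $\beta>0$ such that, for $\eta<1/32$, with probability greater than $\eta$,*

$$
\varphi\le\tfrac12-\beta\min\big\{1,\sqrt{(N+L)/K}\big\}.
$$

*Proof.* Let $Y_l$ be the difference between the counts of the indices $2l-1$ and $2l$, and put $W:=\sum_l|Y_l|$. Choosing the rarer index from each pair gives $\varphi\le\frac12-W/(2K)$.

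With $v:=2K/N$, we have $\mathbb EY_l^2=v$ and $\mathbb EY_l^4\le v+3v^2$. Hölder's inequality gives $\mathbb E|Y_l|\ge v/\sqrt{1+3v}\ge\frac12\min\{v,\sqrt v\}$. For $w:=\min\{K,\sqrt{KN/2}\}$, it follows that $\mathbb EW\ge w/2$. Also $\mathbb EW^2\le w^2$, by $W\le K$ and the Cauchy–Schwarz inequality. The Paley–Zygmund inequality now yields

$$
\Pr\{W\ge w/4\}\ge1/16. \tag{10}
$$

Next, $W\ge\sum_lY_l$, and this sum is a simple random walk with $K$ steps. Put $j:=\min\{K,\lceil L/\ln32\rceil-1\}$, so that $j\ge\min\{K,L/(2\ln32)\}$. Split the walk into $j$ blocks of length at least $K/(2j)$. By symmetry and (10) with $N=2$, each block has sum at least $\frac14\sqrt{K/(2j)}$ with probability at least $1/32$. Thus $W\ge\frac14\sqrt{jK/2}$ with probability at least $32^{-j}>\eta$. The better of this bound and (10) gives the claim. $\square$

**Theorem 3.** *For every $r\ge1$ there is a constant $b_r>0$ with the following property. Let $n\ge r+2$, $K\ge1$, $0\le\tau\le1/(4\sqrt r)$ and $\eta<1/32$. There is an instance satisfying A1–A3, with $X\subseteq\{0,1\}^n$, $\ell(\mathbf x,\mathbf c)=\mathbf c^\top\mathbf x$ and the same $r$ components measured in every round, such that for $\varepsilon\le b_rR\delta_*$:*

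*(i) guarantee (D) fails with probability greater than $\eta$;*

*(ii) if $\tau=0$ or $K\le b_rd_*$, then with probability greater than $\eta$, the optimal value of (F) is below the true expected loss of every feasible decision. In particular, (G) fails.*

*Proof.* Consider the Euclidean sphere inscribed in $[0,1]^r$. Choose distinct points $\mathbf a_1,\dots,\mathbf a_N$ on it, with squared pairwise distances at least $4\sqrt r\,\tau$. Take $N$ even and as large as possible subject to $N\le n-r$. Antipodal points show that $N\ge2$. The usual volume bound for packings of the sphere gives $N\ge b_r'd_*$ for some $b_r'>0$.

Define

$$
\mathcal S_0:=\Big\{\Big(\sum_ly_l\mathbf a_l,\ \mathbf y,\ \mathbf 0\Big)\in\mathbb R^n:\ \mathbf y\in\mathbb R^N_+,\ \sum_ly_l=1\Big\},
$$

and let $\mathbb Q^*$ be uniform on the $N$ vertices of $\mathcal S_0$. A decision selects $N/2$ of the $\mathbf y$-components, as in the sorting problem of [12]. The first $r$ components are measured, and $\mathcal S_k$ is the smallest set allowed by A3. Then $2\le R\le r+2$. Under $\mathbb Q^*$, the loss of every decision equals $0$ or $1$, each with probability $1/2$.

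Suppose that $\mathbf c^{(k)}$ is the $i$-th vertex, and let $\mathbf u$ be the outer unit normal of the sphere at $\mathbf a_i$. The sphere has radius $1/2$, so $\mathbf u^\top(\mathbf a_i-\mathbf a_l)=\|\mathbf a_i-\mathbf a_l\|_2^2$. Hence every point of $\mathcal S_k$ satisfies

$$
\sum_ly_l\|\mathbf a_i-\mathbf a_l\|_2^2=\mathbf u^\top\Big(\mathbf a_i-\sum_ly_l\mathbf a_l\Big)\le\sqrt r\,\tau .
$$

Therefore $1-y_i\le\kappa$ on $\mathcal S_k$, where $\kappa:=0$ if $\tau=0$ and $\kappa:=1/4$ otherwise.

Let $\mathbf x$ select the $N/2$ least frequently sampled vertices, whose total frequency is $\varphi$. Its loss is at most $\kappa$ on a fraction $1-\varphi$ of the sets $\mathcal S_k$, and at most $1$ on the others. The functions $\ell(\mathbf x,\cdot)$ and $(2\ell(\mathbf x,\cdot)-1)_+$ are $1$-Lipschitz and $2$-Lipschitz, respectively. Thus every admissible $\mathbb Q$ satisfies

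$$
\mathbb E_{\mathbb Q}\{\ell(\mathbf x,\mathbf c)\}\le\varphi+\kappa+\varepsilon,\qquad
\mathbb Q\{\ell(\mathbf x,\mathbf c)\ge1\}\le\varphi+2\varepsilon .
$$

For sufficiently small $b_r$, Lemma 4 gives $\varphi+2\varepsilon<1/2$ with probability greater than $\eta$. This proves (i), and also (ii) for $\tau=0$.

Finally, take $b_r$ so small that $b_r\le b_r'/2$ and $b_r(r+2)<1/4$. If $K\le b_rd_*$, then $K\le N/2$ and hence $\varphi=0$. Therefore $z(\mathbf x)\le1/4+\varepsilon<1/2$. $\square$

### 4.2. Discussion

We make the following observations.

- **The leading constant in (5) is optimal.** Take $\mathcal S_0=[0,1]$, the single decision $x=1$, and an exactly observed Bernoulli$(1/2)$ cost, so that $R=1$. As $K\to\infty$, the central limit theorem shows that (G) requires $\varepsilon\ge(1+o(1))\,\Phi^{-1}(1-\eta)/(2\sqrt K)$, where $\Phi$ is the standard normal distribution function. As $\eta\to0$, this is asymptotic to $\sqrt{L/(2K)}$.

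- **The measurement must be chosen before the sample is seen.** Consider the instance of Theorem 3 with $r=2$ and $\tau=0$. An observer who knows $\mathbf c^{(k)}$ can measure the single component $y_i$ that equals $1$. This also makes $\mathcal S_k$ a singleton, so the lower bound with $d_*=n$ applies.

- **The lower bound concerns general polytopes, and boxes can be easier.** Let $\mathcal S_0=[0,1]^n$, $X\subseteq\{0,1\}^n$, $\ell(\mathbf x,\mathbf c)=\mathbf c^\top\mathbf x$ and $\|\mathbf x\|_1\le h$ on $X$. Suppose that each round reveals at most $h$ components, chosen as in A2. Fill in the other components with their true means. The centered vectors are martingale differences of Euclidean norm at most $\sqrt h$. By [16, Theorem 3.5], their average has norm at most $\sqrt{2h\ln(2/\eta)/K}$ with probability at least $1-\eta$. By [12, Lemma 2], the Wasserstein ball adds $\varepsilon$ to the empirical loss, up to the cap $\|\mathbf x\|_1$. Hence $\varepsilon=h\sqrt{2\ln(2/\eta)/K}$ ensures (G). This argument relies on the product structure of the support.

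## 5. Conclusions

In this paper we determine how the Wasserstein radius in the three-level model depends on the feedback. Under bandit feedback, the maximization over the unobserved data removes the dependence on the dimension. Protecting all decisions then costs, to leading order, the same as protecting one, for every polyhedral support and every non-anticipating data collection rule. Two exact measurements per sample can restore the full dependence on the dimension. A tolerance $\tau$ limits the effective dimension to order $\tau^{-(r-1)/2}$.

The guarantees are one-sided, so the model may remain conservative for decisions that were rarely observed. Two questions are left open. First, the constant in Theorem 2 is not optimized, and we do not know whether the explicit bound of Theorem 1 holds for adaptive measurements. Secondly, for $\tau>0$ and $K$ much larger than $d_*$, we prove optimality only for the dominance guarantee. A smaller radius may suffice in that range if only the expected loss is of interest.
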